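\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Exact worst-case error of RBKVS]{Randomized block Kaczmarz with volume sampling: Exact worst-case error and a condition-free residual bound}
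\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xiang, Xie and Zhang proved that the randomized block Kaczmarz method with volume sampling converges linearly to a neighborhood of a least-squares solution. We replace their estimate by the exact worst-case mean squared error, for every spectrum, block size, stepsize sequence and number of iterations. We then show that, with blocks of $s$ rows and unit stepsizes, the expected least-squares loss of the iterates converges to at most $2s$ times the minimal loss, whatever the dimensions and the condition number of the matrix. The constant $2s$ is optimal for every $s$. For each fixed spectrum we determine the worst-case loss ratio within a factor of two, and we give a nonasymptotic bound for the last iterate. The proofs rest on a new inequality for the part of a volume-sampled Kaczmarz step that lies in a prescribed subspace.
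\end{abstract}

\maketitle

\section{Introduction}

Consider a linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
which may be inconsistent or rank-deficient. The randomized Kaczmarz (RK) method \cite{SV} projects the current iterate onto the solution set of one random equation. Its block version \cite{NT} treats a random set $\cS_k$ of equations at once:
\begin{equation}\label{eq:rbk}
x^{k+1}=x^k-A_{\cS_k}^\dagger(A_{\cS_k}x^k-b_{\cS_k}).
\end{equation}
In the randomized block Kaczmarz method with volume sampling (RBKVS), a set $S$ of $s$ rows is drawn with probability proportional to $\det(A_SA_S^\top)$.

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the nonzero eigenvalues of $A^\top A$. We call $\lambda=(\lambda_1,\dots,\lambda_d)$ the \emph{spectrum} of the system. Let $x^0_*$ be the least-squares solution nearest to $x^0$, and let $r^*=Ax^0_*-b$. The main theorem of Xiang, Xie and Zhang \cite[Theorem 3.1]{XXZ} can be written as
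\begin{equation}\label{eq:old}
\E\|x^k-x^0_*\|^2\le(1-\rho)^k\|x^0-x^0_*\|^2+\frac{\|r^*\|^2}{\tau\rho},
\qquad
\rho=\frac{\lambda_d}{\lambda_s+\dots+\lambda_d},\quad
\tau=\frac{e_s(\lambda)}{e_{s-1}(\lambda)},
\end{equation}
where $e_p$ is the elementary symmetric polynomial of degree $p$. The last term of the bound is called the convergence horizon.

This estimate leaves two questions open. The first is how large the error can really be for a given spectrum. The second is how well the iterates solve the least-squares problem. From \eqref{eq:old} one obtains only
\[
\limsup_{k\to\infty}\E\|Ax^k-b\|^2\le\Big(1+\frac{\lambda_1}{\tau\rho}\Big)\|r^*\|^2,
\]
and the factor in parentheses exceeds the squared condition number $\lambda_1/\lambda_d$. It is therefore very large for matrices with a few dominant singular values, which are the matrices for which volume sampling is intended. This paper addresses both questions.

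\subsection{Our contributions}
All results hold without assumptions on $A\neq0$ and $b$.

\begin{itemize}
\item[1.] We compute the supremum of $\E\|x^k-x^0_*\|^2$ over all systems with prescribed spectrum, residual norm and initial error (Theorem \ref{thm:exact}). The formula is exact for every $k$, every $s$ and every sequence of stepsizes in $[0,2]$. Hence no further improvement of \eqref{eq:old} is possible in terms of these data.

\item[2.] We prove that the iteration \eqref{eq:rbk} satisfies
\[
\E\|Ax^k-b\|^2\le\|r^*\|^2+(2\Gamma-1)\Big(\|r^*\|+\sqrt{3\tau/k}\,\|x^0-x^0_*\|\Big)^2,
\]
where $\Gamma\in[1,s]$ is an explicit function of the spectrum and $\tau\le\lambda_s+\dots+\lambda_d$ (Theorem \ref{thm:loss}). In particular, the limiting loss is at most $2s\|r^*\|^2$.

\item[3.] We show that the constant $2s$ is optimal for every $s$. For every spectrum, the worst-case ratio of the limiting loss to the minimal loss lies between $1+\Gamma$ and $2\Gamma$ (Theorem \ref{thm:sharp}).
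\end{itemize}

\subsection{Related work}
The closest work is \cite{XXZ}. It builds on a formula of Rodomanov and Kropotov \cite{RK}, which gives all eigenvalues of the expected projection under volume sampling. Mutn\'y, Derezi\'nski and Krause \cite{MDK} found an analogous formula for blocks of random size. Derezi\'nski and Yang \cite{DY} sharpened the lower estimate for these eigenvalues, and such estimates lead to accelerated solvers for consistent systems \cite{DNRY}. The contraction factor in Theorem \ref{thm:exact} is given by the smallest of these eigenvalues, and we do not claim it as new. What is new there is the exact contribution of the residual, which the expected projection alone does not determine.

For $s=1$, the horizon was bounded by Needell \cite{Nee} and by Zouzias and Freris \cite{ZF}. It can be removed by tail averaging, as shown by Epperly, Goldshlager and Webber \cite{EGW}, or by decreasing stepsizes, as in the recent work of Whiting \cite{Whi}. Goldshlager, Hu and Lin \cite[Appendix E]{GHL} showed that a tail-averaged regularized block method with determinantal sampling converges to the least-squares solution. They remark that their variance bound can likely be improved. For consistent systems, Derezi\'nski and Dong \cite{DD} proved the $O(1/k)$ rate for the last iterate of RK. We use their operator inequality for the term $3\tau/k$ above. Applied to RBKVS, it controls the norm defined by the expected projection, and passing from that norm to the residual requires our new inequality.

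When $s=d$, one step of \eqref{eq:rbk} erases the previous error. Derezi\'nski and Warmuth \cite{DW} proved that the resulting estimator is unbiased and has expected loss at most $(d+1)\|r^*\|^2$. For this one block size, their constant is better than our upper bound and equals our lower bound. Theorem \ref{thm:sharp} shows that the natural extrapolation $s+1$ is false for $2\le s=d-1$. Covariance bounds for samples of more than $d$ rows are studied in \cite{DW,RBS}. A single minimum-norm interpolation step on a determinantal sample has been analyzed for noiseless kernel interpolation \cite{BBC} and under a statistical noise model \cite{DLM}. We are not aware of an earlier condition-free bound on the limiting loss of \eqref{eq:rbk} for $1<s<d$.

\subsection{Organization}
Section 2 fixes the notation and states the key lemmas. Section 3 determines the worst-case error, and Section 4 treats the least-squares loss. Section 5 lists the remaining questions. The key lemmas are proved in the appendix.

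\section{Basic definitions and preliminaries}

\subsection{Basic definitions}
We write $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $B_S$ consists of the rows of $B$ indexed by $S$, the matrix $B_{:,J}$ of the columns indexed by $J$, and $B_{S,J}$ is their intersection. For a symmetric matrix $X$, let $\kappa_\ell(X)$ be the sum of its $\ell$ largest eigenvalues. By Ky Fan's principle, $\kappa_\ell(X)$ is the maximum of $\tr(\Pi X)$ over orthogonal projectors $\Pi$ of rank $\ell$. In particular, $\kappa_\ell$ is subadditive.

Put $\lambda^J=\prod_{j\in J}\lambda_j$ and $e_p(\lambda)=\sum_{|J|=p}\lambda^J$. Empty sums are $0$, and empty products and determinants are $1$. The vector $\lambda_{-i}$ is $\lambda$ without its $i$-th entry. Throughout, $1\le s\le d$, and $\cS\sim\Vol_s(AA^\top)$ means that
\[
\PP(\cS=S)=\det(A_SA_S^\top)/e_s(\lambda),\qquad S\subseteq[m],\quad |S|=s .
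\]
These numbers sum to one by the Cauchy--Binet formula. We set
\[
\tau=\frac{e_s(\lambda)}{e_{s-1}(\lambda)},\qquad
\mu_i=\frac{\lambda_ie_{s-1}(\lambda_{-i})}{e_s(\lambda)},\qquad
M=\diag(\mu_1,\dots,\mu_d).
\]

Our constants are most easily described through an auxiliary random set $\cJ\subseteq[d]$ of size $s-1$, with $\PP(\cJ=J)=\lambda^J/e_{s-1}(\lambda)$. Sets with this law also occur in the spectral algorithm for volume sampling \cite{KT}. The complement $\cJ^c=[d]\setminus\cJ$ is never empty. For $L\subseteq[d]$ and $i\in[d]$, define
\begin{align*}
q(L)&=\PP(L\not\subseteq\cJ),\qquad\qquad g_i=\PP(i\notin\cJ)=\frac{\tau\mu_i}{\lambda_i},\\
\theta_i&=\PP(\max\cJ^c=i)=\frac{\lambda_{i+1}\cdots\lambda_d\;e_{s-1-d+i}(\lambda_1,\dots,\lambda_{i-1})}{e_{s-1}(\lambda)},\\
\eta_i&=\PP(\min\cJ^c=i)=\frac{\lambda_1\cdots\lambda_{i-1}\;e_{s-i}(\lambda_{i+1},\dots,\lambda_d)}{e_{s-1}(\lambda)} .
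\end{align*}
The two constants that govern the limiting behavior of RBKVS are
\begin{equation}\label{eq:consts}
h=\frac1\tau\sum_{i=1}^d\frac{\theta_i}{\mu_i}
\qquad\text{and}\qquad
\Gamma=\sum_{i=1}^d\frac{\eta_i}{g_i}.
\end{equation}
Since $\sum_i\eta_i=1$, $\eta_i\le g_i\le1$, and $\eta_i=0$ for $i>s$, we have $1\le\Gamma\le s$.

The following reduction is used in all proofs. We have $x^0_*=A^\dagger b+(I-A^\dagger A)x^0$, so $x^0-x^0_*$ and all Kaczmarz steps lie in $\Range(A^\top)$. Let the columns of $V\in\R^{n\times d}$ be right singular vectors belonging to $\lambda_1,\dots,\lambda_d$. Then $A_S^\dagger=V(AV)_S^\dagger$ and $(AV)(AV)^\top=AA^\top$. Replacing $A$ by $AV$ and the error by its coordinates in $V$ changes neither the sampling law, the norm of the error, nor the residual. We may therefore assume that
\begin{equation}\label{eq:normal}
n=d,\qquad A^\top A=\Lambda:=\diag(\lambda).
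\end{equation}
We write $z^k=x^k-x^0_*$ and $P_S=A_S^\dagger A_S$. Note that $Ax^k-b=Az^k+r^*$ and $A^\top r^*=0$.

\subsection{Some useful lemmas}
The first lemma collects standard properties of elementary symmetric polynomials. The upper bound in (d) is due to Guruswami and Sinop \cite{GS}.

\begin{lemma}\label{lem:esp}
The following statements hold.
\begin{itemize}
\item[(a)] $0<\mu_d\le\dots\le\mu_1\le1$ and $0<g_1\le\dots\le g_d\le1$. Moreover, if $|L|=\ell$, then $q(L)\le q_\ell:=\sum_{i>d-\ell}\theta_i$.
\item[(b)] $1-\mu_i\le g_i$. Equivalently, $\mu_i\ge\lambda_i/(\lambda_i+\tau)$.
\item[(c)] If $j\notin L$, then $\PP(j\notin\cJ,\ L\not\subseteq\cJ)\le g_j\,q(L)$.
\item[(d)] $\frac1s\sum_{i\ge s}\lambda_i\le\tau\le\frac1{s-\ell}\sum_{i>\ell}\lambda_i$ for $0\le\ell<s$.
\end{itemize}
\end{lemma}

The second lemma is a form of the expectation formula in \cite{RK,XXZ}.

\begin{lemma}\label{lem:mean}
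Assume \eqref{eq:normal}. Let $y=Az+r$ with $A^\top r=0$, let $\cS\sim\Vol_s(AA^\top)$, and put $\Delta=A_\cS^\dagger y_\cS$. Then $\E\Delta=Mz$. In particular, $\E P_\cS=M$.
\end{lemma}

The next lemma is our main tool. It limits how much of the step $\Delta$ can fall into a given subspace.

\begin{lemma}\label{lem:key}
In the setting of Lemma \ref{lem:mean}, for every $L\subseteq[d]$ and every $\ell\in[d]$,
\begin{align}
\E\|\Delta_L\|^2&\le\sum_{i\in L}\mu_iz_i^2+q(L)\Big(\frac{\|r\|^2}{\tau}+\sum_{j\notin L}\mu_jz_j^2\Big),\label{eq:key1}\\
\kappa_\ell(\Cov\Delta)&\le z^\top(M-M^2)z+q_\ell\,\frac{\|r\|^2}{\tau}.\label{eq:key2}
\end{align}
\end{lemma}

\section{The exact worst-case error of RBKVS}

We allow stepsizes in this section, since they cause no additional difficulty. The choice $\omega_k\equiv1$ in Algorithm \ref{alg} gives the iteration \eqref{eq:rbk}.

\begin{algorithm}[H]
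\caption{RBKVS \cite{XXZ} with deterministic stepsizes}\label{alg}
\raggedright
\textbf{Input:} $A$, $b$, $x^0$, a block size $1\le s\le d$, and stepsizes $\omega_0,\omega_1,\ldots\in[0,2]$.\\
For $k=0,1,2,\dots$:
\begin{enumerate}
\item[1:] Draw $\cS_k\sim\Vol_s(AA^\top)$ independently of the past.
\item[2:] Set $x^{k+1}=x^k-\omega_kA_{\cS_k}^\dagger(A_{\cS_k}x^k-b_{\cS_k})$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $\{x^k\}$ be generated by Algorithm \ref{alg} for an arbitrary system \eqref{eq:sys}. Put $D=\|x^0-x^0_*\|$, $R=\|r^*\|$ and $a_{k,i}=1-\omega_k(2-\omega_k)\mu_i$. Then, for all $k\ge0$,
\begin{equation}\label{eq:exact}
\E\|x^k-x^0_*\|^2\le D^2\prod_{t=0}^{k-1}a_{t,d}
+\frac{R^2}{\tau}\sum_{i=1}^d\theta_i\sum_{t=0}^{k-1}\omega_t^2\prod_{j=t+1}^{k-1}a_{j,i}.
\end{equation}
For every choice of $\lambda$, $s$, $\{\omega_t\}$, $D$, $R$ and $k$, the right-hand side is the supremum of the left-hand side over all systems and initial points with these data. Matrices of size $(d+1)\times d$ suffice to approach it. In particular, for $\omega_k\equiv1$,
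\begin{equation}\label{eq:exact1}
\sup\E\|x^k-x^0_*\|^2=(1-\mu_d)^kD^2+\frac{R^2}{\tau}\sum_{i=1}^d\theta_i\,\frac{1-(1-\mu_i)^k}{\mu_i}\le(1-\mu_d)^kD^2+hR^2 .
\end{equation}
\end{theorem}

\subsection{The upper bound}
The proof of \eqref{eq:old} follows only the trace of the second moment of the error. We follow all partial sums of the eigenvalues of its covariance, in the spirit of Talenti's comparison by rearrangement \cite{Tal}.

\begin{proof}[Proof of \eqref{eq:exact}]
Let $\bar z^k=\E z^k$, $\Sigma_k=\Cov z^k$ and $\Delta^k=A_{\cS_k}^\dagger(A\bar z^k+r^*)_{\cS_k}$. Lemma \ref{lem:mean} gives $\bar z^{k+1}=(I-\omega_kM)\bar z^k$ and
\[
z^{k+1}-\bar z^{k+1}=(I-\omega_kP_{\cS_k})(z^k-\bar z^k)-\omega_k(\Delta^k-\E\Delta^k).
\]
The vector $z^k-\bar z^k$ is centered and independent of $\cS_k$, while $\Delta^k$ depends only on $\cS_k$. The cross terms therefore vanish, and
\begin{equation}\label{eq:cov}
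\Sigma_{k+1}=\Phi_k(\Sigma_k)+\omega_k^2\Cov\Delta^k,\qquad
\Phi_k(X):=\E[(I-\omega_kP_\cS)X(I-\omega_kP_\cS)].
\end{equation}

The map $\Phi_k$ preserves the semidefinite order and is self-adjoint for the trace inner product. Also $\Phi_k(I)=\diag(a_{k,1},\dots,a_{k,d})$, with $0\le a_{k,1}\le\dots\le a_{k,d}$. For orthogonal projectors $\Pi$ and $\Pi'$ of ranks $\ell$ and $j$, it follows that
\[
\tr(\Pi\,\Phi_k(\Pi'))\le\min\{\tr(\Pi\,\Phi_k(I)),\ \tr(\Pi'\Phi_k(I))\}\le\sum_{i>d-\min\{\ell,j\}}a_{k,i}.
\]
Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $\Sigma_k$. We can write $\Sigma_k=\sum_{j=1}^d\gamma_j\Pi_j$ with nested projectors $\Pi_j$ of rank $j$ and coefficients $\gamma_j\ge0$, so that $\nu_i=\sum_{j>d-i}\gamma_j$. Applying the last inequality to each $\Pi_j$ and maximizing over $\Pi$ gives
\[
\kappa_\ell(\Phi_k(\Sigma_k))\le\sum_{i>d-\ell}a_{k,i}\nu_i .
\]
Together with \eqref{eq:cov} and \eqref{eq:key2}, this yields
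\begin{equation}\label{eq:kyfan}
\kappa_\ell(\Sigma_{k+1})\le\sum_{i>d-\ell}\Big(a_{k,i}\nu_i+\frac{\omega_k^2R^2}{\tau}\theta_i\Big)+\beta_k,
\qquad\beta_k:=\omega_k^2(\bar z^k)^\top(M-M^2)\bar z^k .
\end{equation}

Define comparison sequences by $c_{0,i}=0$ and
\[
c_{k+1,i}=a_{k,i}c_{k,i}+\frac{\omega_k^2R^2}{\tau}\theta_i+\beta_k\mathbf 1_{\{i=d\}} .
\]
We claim that $\kappa_\ell(\Sigma_k)\le\sum_{i>d-\ell}c_{k,i}$ for all $\ell\in[d]$. This is clear for $k=0$. Suppose it holds for $k$. Since $a_{k,i}$ is nonnegative and nondecreasing in $i$, summation by parts gives $\sum_{i>d-\ell}a_{k,i}\nu_i\le\sum_{i>d-\ell}a_{k,i}c_{k,i}$ for all $\ell$. Then \eqref{eq:kyfan} proves the claim for $k+1$. Taking $\ell=d$, we obtain
\begin{equation}\label{eq:trace}
\E\|z^k\|^2=\|\bar z^k\|^2+\tr\Sigma_k\le\big(\|\bar z^k\|^2+c_{k,d}\big)+\sum_{i<d}c_{k,i}.
\end{equation}

Finally, $\Phi_k(I)-(I-\omega_kM)^2=\omega_k^2(M-M^2)$, and hence $\beta_k\le a_{k,d}\|\bar z^k\|^2-\|\bar z^{k+1}\|^2$. Thus
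\[
\|\bar z^{k+1}\|^2+c_{k+1,d}\le a_{k,d}\big(\|\bar z^k\|^2+c_{k,d}\big)+\frac{\omega_k^2R^2}{\tau}\theta_d .
\]
Unrolling this inequality and the recursions for $i<d$ turns \eqref{eq:trace} into \eqref{eq:exact}.
\end{proof}

\subsection{Extremal systems}
The worst systems are almost diagonal and have one additional short row, which carries almost all of the residual. Fix $f\in\R^d$ with no zero entry. For small $\varepsilon>0$, let
\[
A_\varepsilon=\begin{pmatrix}W_\varepsilon\\ \varepsilon f^\top\end{pmatrix},\qquad
W_\varepsilon=(\Lambda-\varepsilon^2ff^\top)^{1/2},\qquad
r_\varepsilon=\frac{R}{\sqrt{1+\varepsilon^2\|W_\varepsilon^{-1}f\|^2}}\begin{pmatrix}-\varepsilon W_\varepsilon^{-1}f\\1\end{pmatrix}.
\]
Then $A_\varepsilon^\top A_\varepsilon=\Lambda$, $A_\varepsilon^\top r_\varepsilon=0$ and $\|r_\varepsilon\|=R$. The system $A_\varepsilon x=-r_\varepsilon$ thus has spectrum $\lambda$, least-squares solution $0$ and residual $r_\varepsilon$.

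\begin{lemma}\label{lem:ext}
Apply Algorithm \ref{alg} to $A_\varepsilon x=-r_\varepsilon$ with a fixed $x^0$. The limits $\zeta_{k,i}=\lim_{\varepsilon\to0}\E(z^k_i)^2$ exist and satisfy
\[
\zeta_{k+1,i}=a_{k,i}\zeta_{k,i}+\frac{\omega_k^2R^2}{\tau}\pi_i(f),\qquad
\pi_i(f):=\E\Big[\mathbf 1_{\{i\notin\cJ\}}\frac{f_i^2}{\|f_{\cJ^c}\|^2}\Big].
\]
For $f=(t,t^2,\dots,t^d)^\top$, we have $\pi_i(f)\to\theta_i$ as $t\to\infty$ and $\pi_i(f)\to\eta_i$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
Put $\xi_S=(A_\varepsilon)_S^\dagger(r_\varepsilon)_S$, so that $z^{k+1}=(I-\omega_kP_{\cS_k})z^k-\omega_k\xi_{\cS_k}$. If $S\subseteq[d]$, then $\PP(\cS=S)\to\lambda^S/e_s(\lambda)$, the projector $P_S$ tends to the coordinate projector onto $S$, and $\xi_S\to0$. These limiting probabilities sum to $1$, and those with $i\in S$ sum to $\mu_i$.

Now let $S=J\cup\{d+1\}$. After its last row is divided by $\varepsilon$, the matrix $(A_\varepsilon)_S$ tends to a matrix of full row rank with Gram determinant $\lambda^J\|f_{J^c}\|^2$. Hence
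\[
\varepsilon^{-2}\,\PP(\cS=S)\to\lambda^J\|f_{J^c}\|^2/e_s(\lambda),
\]
and $\varepsilon\xi_S$ tends to the minimum-norm solution $v$ of $v_J=0$, $f^\top v=R$. This solution has $v_{J^c}=Rf_{J^c}/\|f_{J^c}\|^2$.

Consequently $\E\|\xi_\cS\|\to0$ and $\E(\xi_\cS)_i^2\to R^2\pi_i(f)/\tau$. By \eqref{eq:exact}, $\E\|z^k\|^2$ is bounded uniformly in $\varepsilon$. Since $z^k$ is independent of $\cS_k$, expanding the square gives
\[
\E(z_i^{k+1})^2=\big(1-\mu_i+\mu_i(1-\omega_k)^2\big)\E(z^k_i)^2+\frac{\omega_k^2R^2}{\tau}\pi_i(f)+o(1).
\]
The first factor equals $a_{k,i}$, and the recursion follows by induction. For the last assertion, note that $\|f_{J^c}\|^2$ is dominated by the largest index in $J^c$ as $t\to\infty$, and by the smallest as $t\downarrow0$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:exact}]
In Lemma \ref{lem:ext}, take $x^0=(0,\dots,0,D)^\top$ and let $t\to\infty$. Then $\sum_i\zeta_{k,i}$ tends to the right-hand side of \eqref{eq:exact}. Summing the geometric series gives \eqref{eq:exact1}.
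\end{proof}

\begin{remark}
Let us compare \eqref{eq:exact1} with \eqref{eq:old}. We have $\mu_d\ge\rho$ by \cite[Lemma 2.5]{XXZ}. Lemma \ref{lem:esp} and $\theta_d=g_d$ give
\begin{equation}\label{eq:hsize}
\max\Big\{\frac1{\lambda_d},\frac1\tau\Big\}\le h\le\frac1{\tau\mu_d}\le\frac1{\lambda_d}+\frac1\tau .
\end{equation}
For example, if $\lambda=(1,\dots,1)$ and $d=2s$, the horizon in \eqref{eq:old} is $sR^2$, whereas $hR^2<2R^2$. Running the argument of \cite{XXZ} with $\mu_d$ in place of $\rho$ would give the constant $1/(\tau\mu_d)$. Theorem \ref{thm:exact} shows that this constant is within a factor of two of the optimal one, and that it is not optimal when $\mu_{d-s+1}>\mu_d$. For $s=1$ we have $h=1/\lambda_d$, which is the constant in \cite{ZF}.
\end{remark}

\section{The least-squares loss of RBKVS}

In this section $\omega_k\equiv1$. We keep the notation $D=\|x^0-x^0_*\|$ and $R=\|r^*\|$.

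\subsection{A condition-free bound for the last iterate}
Even the optimal Euclidean bound gives a loss ratio of at least $\lambda_1/\lambda_d$ when it is multiplied by $\lambda_1$. The following theorem removes this dependence.

\begin{theorem}\label{thm:loss}
Let $\{x^k\}$ be generated by Algorithm \ref{alg} with $\omega_k\equiv1$ for an arbitrary system \eqref{eq:sys}. For $k\ge1$, put $\epsilon_k=\min\{3/k,\ (1-\mu_d)^{k-1}\}$. Then
\begin{equation}\label{eq:loss}
\E\|Ax^k-b\|^2\le R^2+(2\Gamma-1)\big(R+\sqrt{\tau\epsilon_k}\,D\big)^2 .
\end{equation}
The limit $\cL(A,b)=\lim_{k\to\infty}\E\|Ax^k-b\|^2$ exists, does not depend on $x^0$, and satisfies
\[
\cL(A,b)\le2\Gamma\min_x\|Ax-b\|^2\le2s\min_x\|Ax-b\|^2 .
\]
\end{theorem}

Two more lemmas are needed. The first is used only for the term $3/k$.

\begin{lemma}[\cite{DD}, Theorem 3.1]\label{lem:DD}
Let $B$ be a random symmetric matrix with $0\preceq B\preceq I$, and let $\Phi(X)=\E[BXB]$. Then $\|\Phi^k(X)-\Phi^{k+1}(X)\|\le3\|X\|/(k+1)$ for every symmetric $X$ and every $k\ge0$.
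\end{lemma}

For a vector $p\in\R^d$, we write $p(L)=\sum_{i\in L}p_i$.

\begin{lemma}\label{lem:sum}
Suppose that $p([d])\le\beta$ and that $p(L)\le2\beta q(L)$ for all $L\subseteq[d]$. Then $\sum_ip_i/g_i\le(2\Gamma-1)\beta$.
\end{lemma}

\begin{proof}
We have $q([\ell])=\eta_1+\dots+\eta_\ell$, and the weights $1/g_i-1$ are nonnegative and nonincreasing. Summation by parts gives
\[
\sum_i(1/g_i-1)p_i\le2\beta\sum_i(1/g_i-1)\eta_i=2\beta(\Gamma-1).
\]
Adding $\sum_ip_i\le\beta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
In the setting of Lemma \ref{lem:mean}, the identity $\E\Delta=Mz$ and \eqref{eq:key1} give
\begin{equation}\label{eq:step}
\E\|(z-\Delta)_L\|^2\le\sum_{i\in L}(1-\mu_i)z_i^2+q(L)\Big(\frac{\|r\|^2}{\tau}+\sum_{j\notin L}\mu_jz_j^2\Big).
\end{equation}
We use the bias--variance splitting that is customary for stochastic gradient methods \cite{JKKNS}. With $\xi_S=A_S^\dagger r^*_S$, write $z^k=u^k+v^k$, where
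\[
u^0=z^0,\quad u^{k+1}=(I-P_{\cS_k})u^k,\qquad v^0=0,\quad v^{k+1}=(I-P_{\cS_k})v^k-\xi_{\cS_k}.
\]
Both are error sequences of RBKVS, the first with residual $0$ and the second with residual $r^*$. Let $\Phi(X)=\E[(I-P_\cS)X(I-P_\cS)]$, so that $\Phi(I)=I-M$.

We first treat $v^k$. By Lemma \ref{lem:mean}, $\E v^k=0$. Hence $C_k=\E[v^k(v^k)^\top]$ satisfies $C_{k+1}=\Phi(C_k)+\Xi$, where $\Xi=\E[\xi_\cS\xi_\cS^\top]$. Thus $C_k=\sum_{t<k}\Phi^t(\Xi)$ is nondecreasing in the semidefinite order. It is bounded by \eqref{eq:exact1}, so it converges to a matrix $C$. Put
\[
p_i=\tau\mu_iC_{ii}=g_i\lambda_iC_{ii}.
\]
Apply \eqref{eq:step} conditionally on $v^k$, take expectations and let $k\to\infty$. This gives
\[
p(L)\le q(L)\big(R^2+p(L^c)\big).
\]
The choice $L=[d]$ shows that $p([d])\le R^2$, and therefore
\begin{equation}\label{eq:pL}
p(L)\le2R^2q(L)\qquad\text{for all }L\subseteq[d].
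\end{equation}
By Lemma \ref{lem:sum},
\begin{equation}\label{eq:var}
\E\|Av^k\|^2\le\tr(\Lambda C)=\sum_ip_i/g_i\le(2\Gamma-1)R^2 .
\end{equation}

We next treat $u^k$. Put $p^k_i=\tau\mu_i\E(u^k_i)^2$. Then
\[
p^k([d])=\tau(z^0)^\top\Phi^k(M)z^0=\tau(z^0)^\top\big(\Phi^k(I)-\Phi^{k+1}(I)\big)z^0\le\frac{3\tau D^2}{k+1}
\]
by Lemma \ref{lem:DD}. Also $p^k([d])\le\tau\E\|u^k\|^2\le\tau(1-\mu_d)^kD^2$ by \eqref{eq:exact1}. Hence, for $k\ge1$, both $p^{k-1}([d])$ and $p^k([d])$ are at most $\beta:=\tau\epsilon_kD^2$.

We claim that $p^k(L)\le2\beta q(L)$ for all $L$. This is immediate if $q(L)\ge1/2$. If $q(L)<1/2$, then every $i\in L$ satisfies $1-\mu_i\le g_i\le q(L)<1/2$, and so $1-\mu_i\le2q(L)\mu_i$. Now \eqref{eq:step} with $r=0$ gives
\[
p^k(L)\le\tau\E\|u^k_L\|^2\le2q(L)\,p^{k-1}(L)+q(L)\,p^{k-1}(L^c)\le2\beta q(L).
\]
This proves the claim, and Lemma \ref{lem:sum} yields
\begin{equation}\label{eq:bias}
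\E\|Au^k\|^2=\sum_ip^k_i/g_i\le(2\Gamma-1)\tau\epsilon_kD^2 .
\end{equation}

Since $\|Ax^k-b\|^2=R^2+\|Au^k+Av^k\|^2$, the bound \eqref{eq:loss} follows from \eqref{eq:var}, \eqref{eq:bias} and Minkowski's inequality. As $\E\|Au^k\|^2\to0$, the expected loss converges to $\cL(A,b)=R^2+\tr(\Lambda C)\le2\Gamma R^2$.
\end{proof}

\subsection{Optimality of the constants}

\begin{theorem}\label{thm:sharp}
Fix the block size $s$, and consider the ratio $\cL(A,b)/\min_x\|Ax-b\|^2$ for inconsistent systems.
\begin{itemize}
\item[(a)] For every spectrum $\lambda$ with $d\ge s$, the supremum of the ratio over systems with spectrum $\lambda$ lies in $[1+\Gamma,\,2\Gamma]$.
\item[(b)] The supremum of the ratio over all systems of rank at least $s$ equals $2s$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are in Theorem \ref{thm:loss}. We keep the notation of its proof.

(a) Take the systems of Lemma \ref{lem:ext} with $R=1$ and $x^0=0$. For every $k$ we have $\cL\ge1+\tr(\Lambda C_k)$. Letting $\varepsilon\to0$ and then $t\downarrow0$ shows that the supremum is at least
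\[
1+\sum_i\frac{\lambda_i\eta_i}{\tau\mu_i}\big(1-(1-\mu_i)^k\big).
\]
This tends to $1+\Gamma$ as $k\to\infty$.

(b) For $s=1$ we have $\Gamma=1$, and (a) applies. Let $s\ge2$. Apply the Gram--Schmidt process to the columns of the Vandermonde matrix $(i^{j-1})_{i,j=1}^{s+1}$, and denote the resulting orthogonal matrix by $[U,w,\hat r]$, where $U$ has $s-1$ columns. Any $s-1$ rows of $U$ are linearly independent, and so are any $s$ rows of $[U,w]$. For $0<\delta<1$, let
\begin{equation}\label{eq:example}
A=\begin{pmatrix}U&0&\delta^2w\\0&\delta&0\end{pmatrix}\in\R^{(s+2)\times(s+1)},\qquad
b=-\begin{pmatrix}\hat r\\0\end{pmatrix},\qquad x^0=0 .
\end{equation}
Then \eqref{eq:normal} holds with $d=s+1$ and $\lambda=(1,\dots,1,\delta^2,\delta^4)$. Moreover $x^0_*=0$ and $R=1$. As $\delta\to0$, we have $e_{s-1}(\lambda)\to1$ and $e_s(\lambda)/\delta^2\to1$.

We first show that the last coordinate accumulates an error as large as the residual. Any $s$ rows of $A$ are linearly independent. Hence \eqref{eq:A1} and \eqref{eq:A4} in the appendix give $\tr\Xi=1/\tau$. Taking traces in $C=\Phi(C)+\Xi$, we find $p([d])=1$. The $s$-th coordinate of $x^k$ is always zero, so $p_s=0$. By \eqref{eq:pL},
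\[
p([s-1])\le2q([s-1])=2\big(1-1/e_{s-1}(\lambda)\big)\to0 .
\]
Therefore
\begin{equation}\label{eq:lastcoord}
\lambda_dC_{dd}\ge p_d\to1\qquad(\delta\to0).
\end{equation}

We next show that one step amplifies both this error and the residual by the factor $s$. Let $y^k\in\R^{s+1}$ be $Ax^k-b$ without its last entry, which is zero. Then
\[
\|(I-UU^\top)y^k\|^2=1+\lambda_d(x^k_d)^2
\]
and $y^{k+1}=Q_{\cS_k}y^k$, where
\[
Q_S=I-WW_T^\dagger I_T,\qquad W=[U,\delta^2w],\qquad T=S\cap[s+1].
\]
If $|T|=s$, then $Q_S$ does not depend on $\delta$ and $\PP(\cS=S)=O(\delta^2)$. If $|T|=s-1$, then $Q_S\to I-UU_T^{-1}I_T$ and $\PP(\cS=S)\to\det(U_T)^2$. The Schur complement and Cauchy--Binet formulas give the following identity from \cite{DW}:
\[
\sum_{|T|=s-1}\det(U_T)^2\,\|y-UU_T^{-1}y_T\|^2=\sum_{|T|=s-1}\ \sum_{i\notin T}\det\big([U,y]_{T\cup\{i\}}\big)^2=s\,\|(I-UU^\top)y\|^2 .
\]
Thus $\alpha_\delta:=\|\E[Q_\cS^\top Q_\cS]-s(I-UU^\top)\|$ tends to zero, and
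\begin{equation}\label{eq:amplify}
\E\|y^{k+1}\|^2\ge s\,\E\|(I-UU^\top)y^k\|^2-\alpha_\delta\,\E\|y^k\|^2 .
\end{equation}
Letting $k\to\infty$ gives $(1+\alpha_\delta)\cL(A,b)\ge s(1+\lambda_dC_{dd})$. By \eqref{eq:lastcoord}, $\liminf_{\delta\to0}\cL(A,b)\ge2s$.
\end{proof}

\begin{remark}
For consistent systems, \eqref{eq:loss} gives $\E\|Ax^k-b\|^2\le6s\tau D^2/k$. For $s\ge2$, the matrix in \eqref{eq:example} shows that this is sharp up to an absolute constant. Take $b=0$, $x^0=(0,\dots,0,1)^\top$ and $k=\lceil\delta^{-2}\rceil$. Then $\tau\sim\delta^2$ and $\mu_d\sim\delta^2$. Jensen's inequality gives $\E\|(I-UU^\top)y^{k-1}\|^2\ge\delta^4(1-\mu_d)^{2(k-1)}$, and \eqref{eq:loss} gives $\E\|y^{k-1}\|^2=O(\delta^4)$. Hence \eqref{eq:amplify} yields $\E\|Ax^k-b\|^2\ge(\exp(-2)-o(1))\,s\tau/k$.
\end{remark}

\begin{remark}
The constant $\Gamma$ can be much smaller than $s$. Lemma \ref{lem:esp} gives $1/g_i\le1+\lambda_\ell/\tau$ for $i\ge\ell$. Bounding each of the first $\ell-1$ terms of $\Gamma$ by one, we get
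\[
\Gamma\le\min_{\ell\in[d]}\big(\ell+\lambda_\ell/\tau\big).
\]
If $\lambda_i=i^{-\alpha}$ with $\alpha>0$ and $d\ge2s$, then $\tau\ge(2s)^{-\alpha}$ by Lemma \ref{lem:esp}(d). It follows that $\Gamma\le1+2(2s)^{\alpha/(\alpha+1)}$.
\end{remark}

\subsection{Tail averaging}
As for RK \cite{EGW}, averaging the iterates removes the horizon. Our two theorems give a rate that does not deteriorate as the $s-1$ largest singular values grow.

\begin{corollary}\label{cor:avg}
Let $k_0,N\ge1$ and $\hat x=\frac1N\sum_{k=k_0}^{k_0+N-1}x^k$. Then
\[
\E\|A\hat x-b\|^2\le R^2+\frac{2\Gamma-1+2/\mu_d}{N}\Big(R+\sqrt{\tau(1-\mu_d)^{k_0-1}}\,D\Big)^2,
\]
and $2\Gamma-1+2/\mu_d\le2s+1+2\tau/\lambda_d$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:mean} gives $\E[z_i^kz_i^{k+j}]=(1-\mu_i)^j\,\E(z^k_i)^2$. By Lemma \ref{lem:esp}(b), $\lambda_i(1-\mu_i)/\mu_i\le\tau$. Summing over $k_0\le k<k_0+N$, we obtain
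\[
N^2\,\E\|A(\hat x-x^0_*)\|^2\le\sum_k\sum_i\lambda_i\Big(1+\frac{2(1-\mu_i)}{\mu_i}\Big)\E(z^k_i)^2
\le\sum_k\big(\E\|Az^k\|^2+2\tau\E\|z^k\|^2\big).
\]
Theorem \ref{thm:loss} bounds the first term. For the second, \eqref{eq:exact1} and \eqref{eq:hsize} give $\tau\E\|z^k\|^2\le\tau(1-\mu_d)^kD^2+R^2/\mu_d$. The final assertion follows from $\Gamma\le s$ and Lemma \ref{lem:esp}(b).
\end{proof}

\section{Concluding remarks}

We have determined the worst-case mean squared error of RBKVS for every spectrum and every number of iterations. We have also shown that its limiting least-squares loss exceeds the minimum by a factor of at most $2s$, and that this factor is optimal.

For a fixed spectrum, the worst-case loss ratio is located only in the interval $[1+\Gamma,2\Gamma]$, and its exact value remains open. Our analysis also assumes exact volume sampling and does not change its cost. It would be useful to know whether a condition-free loss bound holds for the approximate samplers of \cite{DY} or for the momentum method of \cite{XXZ}.

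\begin{thebibliography}{99}

\bibitem{BBC} A.~Belhadji, R.~Bardenet, and P.~Chainais. Kernel interpolation with continuous volume sampling. arXiv:2002.09677, 2020.

\bibitem{DD} M.~Derezi\'nski and X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

\bibitem{DLM} M.~Derezi\'nski, F.~Liang, and M.~W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{DNRY} M.~Derezi\'nski, D.~Needell, E.~Rebrova, and J.~Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.

\bibitem{DW} M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.}, 19(23):1--39, 2018.

\bibitem{DY} M.~Derezi\'nski and J.~Yang. Solving dense linear systems faster than via preconditioning. In \emph{Proceedings of the 56th ACM Symposium on Theory of Computing}, pages 1118--1129, 2024.

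\bibitem{EGW} E.~N. Epperly, G.~Goldshlager, and R.~J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.

\bibitem{GHL} G.~Goldshlager, J.~Hu, and L.~Lin. Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882, 2025.

\bibitem{GS} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms}, 2012.

\bibitem{JKKNS} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford. Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification. \emph{J. Mach. Learn. Res.}, 18(223):1--42, 2018.

\bibitem{KT} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5(2--3):123--286, 2012.

\bibitem{MDK} M.~Mutn\'y, M.~Derezi\'nski, and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. arXiv:1910.11561, 2019.

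\bibitem{Nee} D.~Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50:395--403, 2010.

\bibitem{NT} D.~Needell and J.~A. Tropp. Paved with good intentions: Analysis of a randomized block Kaczmarz method. \emph{Linear Algebra Appl.}, 441:199--221, 2014.

\bibitem{RBS} K.~Rhee, H.~Byun, and J.~Seo. Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877, 2026.

\bibitem{RK} A.~Rodomanov and D.~Kropotov. A randomized coordinate descent method with volume sampling. \emph{SIAM J. Optim.}, 30(3):1878--1904, 2020.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{Tal} G.~Talenti. Elliptic equations and rearrangements. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 3:697--718, 1976.

\bibitem{Whi} W.~Whiting. Bound-optimized randomized Kaczmarz for least-squares problems. arXiv:2612.13652, 2026.

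\bibitem{XXZ} R.~Xiang, J.~Xie, and Q.~Zhang. Randomized block Kaczmarz with volume sampling: Momentum acceleration and efficient implementation. arXiv:2503.13941, 2025.

\bibitem{ZF} A.~Zouzias and N.~M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34(2):773--793, 2013.

\end{thebibliography}

\section{Appendix. Proof of the key lemmas}

\subsection{Proof of Lemma \ref{lem:esp}}
Let $\cJ_p$ be a random $p$-subset of $[d]$ with law proportional to $\lambda^J$. Then $\cJ=\cJ_{s-1}$ and $\mu_i=\PP(i\in\cJ_s)$. We use Newton's inequality in the weak form $e_{p-2}e_p\le e_{p-1}^2$, valid for nonnegative arguments.

\begin{proof}[Proof of Lemma \ref{lem:esp}]
(a) Let $i<j$. In a set that contains $j$ but not $i$, replacing $j$ by $i$ does not decrease the weight. Hence
\[
\PP(K\cup\{j\}\subseteq\cJ_p)\le\PP(K\cup\{i\}\subseteq\cJ_p)\qquad\text{whenever }i,j\notin K .
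\]
This gives the monotonicity of $\mu_i$ and $g_i$. It also shows that, among sets of size $\ell$, the function $q$ is largest at $\{d-\ell+1,\dots,d\}$, where it equals $\PP(\max\cJ^c>d-\ell)=q_\ell$. Positivity follows from $s-1\le d-1$.

(b) Put $\hat e_p=e_p(\lambda_{-i})$. Then
\[
1-\mu_i=\frac{\hat e_s}{\hat e_s+\lambda_i\hat e_{s-1}},\qquad
g_i=\frac{\hat e_{s-1}}{\hat e_{s-1}+\lambda_i\hat e_{s-2}},
\]
so the claim reduces to $\hat e_s\hat e_{s-2}\le\hat e_{s-1}^2$. The equivalent form follows from $g_i=\tau\mu_i/\lambda_i$.

(c) Complementing both events does not change their covariance. It therefore suffices to show that
\[
\PP(j\in\cJ,\ L\subseteq\cJ)\le\PP(j\in\cJ)\,\PP(L\subseteq\cJ).
\]
The left-hand side vanishes if $|L|\ge s-1$, so assume $|L|<s-1$. For $i\ne j$, let $\lambda'$ be $\lambda$ without the entries $i$ and $j$. The covariance of the indicators of $i\in\cJ_p$ and $j\in\cJ_p$ equals
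\[
\lambda_i\lambda_j\big(e_{p-2}(\lambda')e_p(\lambda')-e_{p-1}(\lambda')^2\big)/e_p(\lambda)^2\le0 .
\]
Thus conditioning on $i\in\cJ_p$ does not increase the probability that $j\in\cJ_p$. Under this conditioning, $\cJ_p\setminus\{i\}$ has a law of the same type on $[d]\setminus\{i\}$. Conditioning on the elements of $L$ one at a time proves the claim.

(d) Counting how often each monomial occurs gives
\begin{align*}
s\,e_s(\lambda)&=\sum_{|J|=s-1}\lambda^J\sum_{i\notin J}\lambda_i\ge e_{s-1}(\lambda)\sum_{i\ge s}\lambda_i,\\
(s-\ell)\,e_s(\lambda)&\le\sum_{i>\ell}\lambda_ie_{s-1}(\lambda_{-i})\le e_{s-1}(\lambda)\sum_{i>\ell}\lambda_i .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemmas \ref{lem:mean} and \ref{lem:key}}
In this subsection $S$ ranges over the $s$-subsets of $[m]$, and $J,K$ range over the $(s-1)$-subsets of $[d]$. For $B\in\R^{m\times d}$ and $y\in\R^m$, define
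\[
F_{S,J}(B,y)=\det\big([B_{S,J},\,y_S]\big)^2,\qquad G_J(B,y)=\sum_SF_{S,J}(B,y).
\]
The Cauchy--Binet formula and the matrix determinant lemma give
\begin{equation}\label{eq:A1}
\begin{aligned}
\sum_JF_{S,J}(B,y)&=\det(B_SB_S^\top+y_Sy_S^\top)-\det(B_SB_S^\top)=y_S^\top\Adj(B_SB_S^\top)y_S\\
&=\det(B_SB_S^\top)\,\|B_S^\dagger y_S\|^2,
\end{aligned}
\end{equation}
where $\Adj$ denotes the adjugate and the last equality requires $B_S$ to have rank $s$. Applying the Cauchy--Binet formula to the Gram matrix of $[B_{:,J},y]$ gives
\begin{equation}\label{eq:A2}
G_J(B,y)=\det(B_{:,J}^\top B_{:,J})\,\dist\big(y,\Range(B_{:,J})\big)^2 .
\end{equation}
For $y=Az+r$, the columns of $A$ and the vector $r$ are mutually orthogonal. Hence
\begin{equation}\label{eq:A3}
G_J(A,y)=\lambda^J\Big(\|r\|^2+\sum_{j\notin J}\lambda_jz_j^2\Big).
\end{equation}
Summing over $J$, we obtain
\begin{equation}\label{eq:A4}
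\frac1{e_s(\lambda)}\sum_Sy_S^\top\Adj(A_SA_S^\top)y_S=\frac1{e_s(\lambda)}\sum_JG_J(A,y)=\frac{\|r\|^2}{\tau}+z^\top Mz .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
For every $S$,
\[
\det(A_SA_S^\top)A_S^\dagger=A_S^\top\Adj(A_SA_S^\top).
\]
This is clear if $A_S$ has rank $s$. Otherwise $A_SA_S^\top\Adj(A_SA_S^\top)=0$, and both sides vanish. Taking the gradient of \eqref{eq:A4} with respect to $z$ now gives $2\E\Delta=2Mz$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $O\in\R^{d\times d}$ be orthogonal, let $L\subseteq[d]$, and let $w\in\R^d$. Put $B=AO$, $\Pi=O_{:,L}O_{:,L}^\top$ and $y'=y-Aw$. Both assertions will follow from
\begin{equation}\label{eq:master}
e_s(\lambda)\,\E\big[\|\Delta\|^2-\|(I-\Pi)(\Delta-w)\|^2\big]\le\sum_JG_J(A,y)-\sum_{J\supseteq L}G_J(B,y').
\end{equation}
Both sides of \eqref{eq:master} are sums over $S$, and we compare them term by term.

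Suppose first that $A_S$ has rank $s$. By \eqref{eq:A1}, the first terms on the two sides agree. The vector $v=O^\top(A_S^\dagger y_S-w)$ satisfies
\[
B_Sv=y'_S,\qquad\|v_{L^c}\|=\|(I-\Pi)(A_S^\dagger y_S-w)\| .
\]
For $t\ge1$, let $B(t)$ be obtained from $B$ by multiplying the columns in $L$ by $t$. Dividing the entries of $v$ in $L$ by $t$ produces a solution of $B(t)_Sx=y'_S$, whose norm is at least $\|B(t)_S^\dagger y'_S\|$. By the Cauchy--Binet formula, $\det(B(t)_SB(t)_S^\top)\le t^{2|L|}\det(A_SA_S^\top)$. Thus \eqref{eq:A1}, applied to $B(t)$ and $y'$, gives
\[
\sum_Jt^{2|J\cap L|}F_{S,J}(B,y')\le t^{2|L|}\det(A_SA_S^\top)\big(t^{-2}\|v_L\|^2+\|v_{L^c}\|^2\big).
\]
Dividing by $t^{2|L|}$ and letting $t\to\infty$, we obtain
\[
\sum_{J\supseteq L}F_{S,J}(B,y')\le\det(A_SA_S^\top)\,\|v_{L^c}\|^2 ,
\]
which is the required inequality between the second terms.

Suppose next that $A_S$ has rank less than $s$. Then $S$ contributes zero to the left-hand side. The $s$ columns of $[B_{S,J},A_Sw]$ lie in $\Range(A_S)$ and are linearly dependent, so $F_{S,J}(B,y')=F_{S,J}(B,y)$. Moreover, $\sum_JF_{S,J}(A,y)=\sum_JF_{S,J}(B,y)$ by the first line of \eqref{eq:A1}. The contribution of $S$ to the right-hand side is therefore $\sum_{J\not\supseteq L}F_{S,J}(B,y)\ge0$. This proves \eqref{eq:master}.

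To prove \eqref{eq:key1}, take $O=I$ and $w=0$. Then \eqref{eq:master} and \eqref{eq:A3} give
\[
\E\|\Delta_L\|^2\le\frac1\tau\Big(q(L)\|r\|^2+\sum_{j=1}^d\lambda_jz_j^2\;\PP(j\notin\cJ,\ L\not\subseteq\cJ)\Big).
\]
The last probability equals $g_j$ if $j\in L$. It is at most $g_jq(L)$ otherwise, by Lemma \ref{lem:esp}(c). Since $\lambda_jg_j/\tau=\mu_j$, this is \eqref{eq:key1}.

To prove \eqref{eq:key2}, let $\Pi$ be any orthogonal projector of rank $\ell$. Choose $O$ and $L$ that represent it as above, and take $w=\E\Delta=Mz$. We claim that
\begin{equation}\label{eq:minors}
\sum_{J\supseteq L}\det(B_{:,J}^\top B_{:,J})\ge(1-q_\ell)\,e_{s-1}(\lambda).
\end{equation}
If $\ell\ge s$, then $q_\ell=1$ and there is nothing to prove. Let $\ell<s$. The Cauchy--Binet formula gives $\det(B_{:,J}^\top B_{:,J})=\sum_K\lambda^K\det(O_{K,J})^2$ and
\[
\sum_Jt^{|J\cap L|}\det(O_{K,J})^2=\det\big(I+(t-1)O_{K,L}O_{K,L}^\top\big)=\det\big(I+(t-1)O_{K,L}^\top O_{K,L}\big).
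\]
Comparing the coefficients of $t^\ell$, we find
\[
\sum_{J\supseteq L}\det(O_{K,J})^2=\det(O_{K,L}^\top O_{K,L})=\sum_{L'\subseteq K,\ |L'|=\ell}\det(O_{L',L})^2 .
\]
Hence the left-hand side of \eqref{eq:minors} equals
\[
e_{s-1}(\lambda)\sum_{|L'|=\ell}\det(O_{L',L})^2\,\big(1-q(L')\big).
\]
The numbers $\det(O_{L',L})^2$ sum to one, and $q(L')\le q_\ell$ by Lemma \ref{lem:esp}(a). This proves \eqref{eq:minors}.

The distance from $y'$ to $\Range(B_{:,J})\subseteq\Range(A)$ is at least $\|r\|$. By \eqref{eq:A2} and \eqref{eq:minors}, the last sum in \eqref{eq:master} is thus at least $(1-q_\ell)e_{s-1}(\lambda)\|r\|^2$. Using \eqref{eq:A4}, we conclude that
\begin{align*}
\tr(\Pi\Cov\Delta)&=\E\|\Delta\|^2-\|Mz\|^2-\E\|(I-\Pi)(\Delta-w)\|^2\\
&\le\frac{\|r\|^2}{\tau}+z^\top Mz-z^\top M^2z-(1-q_\ell)\frac{\|r\|^2}{\tau}.
\end{align*}
Maximizing over $\Pi$ gives \eqref{eq:key2}.
\end{proof}

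\end{document}
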